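\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\NN{\mathbb{N}}
\def\GG{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Threshold phenomena on product spaces:\\ one coordinate is influential throughout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider increasing events of $\{1,\ldots,r\}^\NN$ under product measures whose nontrivial marginal tails all grow with a parameter, at a speed bounded away from zero. We show that the threshold inequality of \cite{Rossignol07} keeps its exponent when each coordinate has a small pivotal probability at just one value of the parameter, which may depend on the coordinate. The price is a constant and a higher power of the logarithm, and the exponent cannot be multiplied by a universal constant larger than one. On the discrete cube, this reduces the set of influential coordinates in a theorem of \cite{KalaiLifshitz} to a single coordinate.
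\end{abstract}

\section{Introduction}

Since the work of \cite{Margulis} and \cite{Russo}, sharp thresholds have been studied through pivotal coordinates. Let $A\subset\{0,1\}^n$ be \emph{increasing}, meaning that raising a coordinate never takes a configuration out of $A$, and let $P_p$ be the product Bernoulli measure with parameter $p$. Russo proved that $P_p(A)$ passes quickly from almost $0$ to almost $1$ if every coordinate, at every $p$, is unlikely to be pivotal. \cite{Talagrand} gave the quantitative form $P_{p_1}(A)(1-P_{p_2}(A))\leq\gamma^{c(p_2-p_1)}$, where $\gamma$ bounds all these pivotal probabilities and $c>0$ is universal. See also \cite{FriedgutKalai}, and \cite{Rossignol06} and \cite{FalikSamorodnitsky} for explicit constants.

Building on \cite{BKKKL}, \cite{Rossignol07} extended this inequality to $\{1,\ldots,r\}^\NN$, with no dependence on $r\geq2$. Let $t_1<t_2$, let $(\mu_t)_{t\in[t_1,t_2]}$ be probability measures on $\{1,\ldots,r\}$, and put $\nu_t=\mu_t^{\otimes\NN}$. Our standing assumption is that, for some $S>0$,
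\begin{equation}
\label{eq:speed}
\mu_{t'}(\{k,\ldots,r\})-\mu_t(\{k,\ldots,r\})\geq S(t'-t)
\qquad(t\leq t',\ 2\leq k\leq r)\;.
\end{equation}
We write $s=S(t_2-t_1)$, so that $0<s\leq1$. For an increasing Borel set $A$, let $A_j$ be the set of those $x\in A$ which leave $A$ when $x_j$ is lowered to $1$, and let $\gamma_t=\sup_j\nu_t(A_j)$. Corollary 3.1 of \cite{Rossignol07}, which is stated for differentiable families, reads:
\begin{equation}
\label{eq:old}
\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq
\Big(\sup_{t\in[t_1,t_2]}\max\Big\{\gamma_t,\gamma_t\log\frac1{\gamma_t}\Big\}\Big)^{s}\;.
\end{equation}
Its proof integrates a differential inequality, and so asks for control of every coordinate at every time.

On the discrete cube it is now known that less is needed. \cite{Lifshitz} and \cite{KLLM} derive sharp thresholds from a hypothesis at a single value of $p$, by viewing the monotone coupling of two Bernoulli measures as a noise. The result closest to ours is Theorem 3.4 of \cite{KalaiLifshitz}. Let $0<\eps<1/2$, and suppose that $P_p(A)$ goes from $\eps$ to $1-\eps$ over an interval of length $s$. Then there is a set of at most $\eps^{-C/s}$ coordinates such that, for each $p$ in the interval, some coordinate of this set has influence at least $\eps^{C/s}$ at $p$. Here $C$ is an unspecified universal constant, and the coordinate may change with $p$.

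We prove that, for every alphabet and under (\ref{eq:speed}), \emph{one and the same coordinate} is influential on the whole interval. As a threshold inequality, this takes the form
\begin{equation}
\label{eq:new}
\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\Big(280\,\omega\log^6\frac e\omega\Big)^{s}\;,
\qquad
\omega=\sup_j\ \inf_{t\in[t_1,t_2]}\nu_t(A_j)\;.
\end{equation}
Thus $\sup_t\sup_j$ in (\ref{eq:old}) is replaced by $\sup_j\inf_t$. This can be much smaller even than the quantity $\inf_t\sup_j$ which appears in the theorem of Kalai and Lifshitz (Remark \ref{rem:example}). The exponent $s$ cannot be replaced by $cs$ for any universal $c>1$ (Remark \ref{rem:optimal}). The logarithmic factor in (\ref{eq:new}) is larger than the one in (\ref{eq:old}). We therefore also prove that (\ref{eq:old}) holds, without any loss, with $\inf_t$ in place of $\sup_t$ (Proposition \ref{prop:onetime}).

Several ingredients are borrowed. Binary expansions are used as in \cite{BKKKL} and \cite{Rossignol07}, and martingale differences as in \cite{FalikSamorodnitsky}. Bounds on a noisy covariance in terms of influences go back to \cite{BKS}; see also \cite{KellerKindler}. Applying such a bound to a monotone coupling, at times where the total influence is small, is the strategy of \cite{KalaiLifshitz}. What we add is a monotone coupling with the right hypercontractive exponent for all alphabets, and a process in which each coordinate is resampled at its own time. We analyse this process by an increment argument of the kind used for regularity lemmas.

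There are two parts. Section \ref{sec:functional} constructs the coupling and proves a covariance inequality on $[0,1]^\NN$. Section \ref{sec:threshold} applies it to $\{1,\ldots,r\}^\NN$ and ends with our main result, Corollary \ref{coro:main}.

\section{A covariance inequality on $[0,1]^\NN$}
\label{sec:functional}

We begin with one pair of bits. Hypercontractivity for correlated pairs goes back to \cite{AhlswedeGacs}. The following instance may well be known, and we include a proof.

\begin{lemm}
\label{lem:bit}
Let $0<p<1/2$ and $q=1-p$. Let $(\xi,\zeta)$ take the values $(0,0)$, $(1,1)$ and $(0,1)$ with probabilities $p$, $p$ and $q-p$. Then, for all real functions $g,h$ on $\{0,1\}$,
$$|\EE[g(\xi)h(\zeta)]|\leq\|g(\xi)\|_{1/q}\,\|h(\zeta)\|_{1/q}\;.$$
\end{lemm}

\begin{proof}
By H\"older's inequality, it suffices to show that $\|\EE[g(\xi)\mid\zeta]\|_{1/p}\leq\|g(\xi)\|_{1/q}$ for $g\geq0$. By homogeneity and continuity, we may take $g(0)=1$ and $g(1)=x>0$. Put $\rho=p/q$ and $z=1+\rho(x-1)$. The conditional expectation equals $1$ with probability $p$, and $z$ with probability $q$. So we must prove that
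$$D(x):=q\log(q+px^{1/q})-p\log(p+qz^{1/p})\geq0\;.$$
We have $D(1)=0$ and
$$D'(x)=\frac{p}{qx^{-\rho}+px}-\frac{p}{pz^{-1/\rho}+qz}\;.$$
Since $qz-px=q-p$, this has the sign of $R(x):=pz^{-1/\rho}-qx^{-\rho}+q-p$. Now $R(1)=0$, and $R'(x)=p(x^{-1/q}-z^{-1/p})\geq0$, because $z\geq x^\rho$ by concavity. Hence $D$ is minimal at $x=1$.
\end{proof}

From now on, norms and variances of functions on $[0,1]^\NN$ refer to the product Lebesgue measure.

\begin{lemm}
\label{lem:coupling}
For each $\sigma\in(0,1)$, there is a sequence of i.i.d.\ pairs $(U_j,V_j)_{j\in\NN}$ such that $U_j$ and $V_j$ are uniform on $[0,1]$, $U_j\leq V_j+\sigma$, and
\begin{equation}
\label{eq:hyper}
|\EE[g(U)h(V)]|\leq\|g\|_{2-\sigma}\|h\|_{2-\sigma}
\end{equation}
for all bounded Borel functions $g,h$ on $[0,1]^\NN$.
\end{lemm}

\begin{proof}
Take $q=1/(2-\sigma)$ and $p=1-q$, so that $p/q=1-\sigma$. Let $(\xi_i,\zeta_i)_{i\geq1}$ be independent copies of the pair of Lemma \ref{lem:bit}, and set
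$$\bar\xi=\sum_{i\geq1}2^{-i}\xi_i\ \leq\ \bar\zeta=\sum_{i\geq1}2^{-i}\zeta_i\;.$$
The distribution functions $F$ of $\bar\xi$ and $G$ of $\bar\zeta$ are continuous. Let the $(U_j,V_j)$ be independent copies of $(F(\bar\xi),G(\bar\zeta))$; their marginals are uniform.

Put $B=1-F+G$. Conditioning on the first bit gives, for $x\in[0,1]$,
\begin{align*}
B(x/2)&=p+q(1-F(x))+pG(x)\geq p+pB(x)\;,\\
B((1+x)/2)&=p+p(1-F(x))+qG(x)\geq p+pB(x)\;.
\end{align*}
Thus $\min B\geq p+p\min B$ on $[0,1]$, that is, $\min B\geq p/q=1-\sigma$. This means that $F\leq G+\sigma$, and so $F(\bar\xi)\leq F(\bar\zeta)\leq G(\bar\zeta)+\sigma$.

Lemma \ref{lem:bit} extends to finitely many independent pairs of bits by induction. Indeed, condition on the first pair, apply the induction hypothesis to the others, and apply the lemma to the two conditional norms, which are functions of $\xi_1$ and of $\zeta_1$ respectively. It then extends to bounded functions of countably many pairs by martingale convergence. As $g(U)$ depends only on the bits $\xi$, and $h(V)$ only on the bits $\zeta$, we obtain (\ref{eq:hyper}).
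\end{proof}

For a bounded Borel function $g$ on $[0,1]^\NN$, put $\Delta_jg=g-\int_0^1g\,du_j$. For a finite set $J\subset\NN$, let $g_J$ be the function obtained by integrating out all the coordinates outside $J$.

\begin{theo}
\label{theo:cov}
Let $\sigma\in(0,1)$, $\theta=\sigma/(2-\sigma)$, and let $(U,V)$ be as in Lemma \ref{lem:coupling}. For all bounded Borel functions $g,h$ on $[0,1]^\NN$ and every finite $J\subset\NN$,
$$\big|\EE[g(U)h(V)]-\EE[g_J(U)h_J(V)]\big|\leq
\Big(\sum_{j\notin J}\|\Delta_jg\|_1\|\Delta_jh\|_1\Big)^{\theta}
\big(\Var g\,\Var h\big)^{\frac{1-\theta}2}\;.$$
\end{theo}

\begin{proof}
Enumerate $\NN\setminus J$ as $j_1,j_2,\ldots$, and put $J_n=J\cup\{j_1,\ldots,j_n\}$ and $d_ng=g_{J_n}-g_{J_{n-1}}$. Since $d_ng=(\Delta_{j_n}g)_{J_n}$, we have $\|d_ng\|_1\leq\|\Delta_{j_n}g\|_1$. By orthogonality, $\sum_n\|d_ng\|_2^2\leq\Var g$. The same holds for $h$.

Both $g_{J_n}(U)$ and $h_{J_n}(V)$ are bounded martingales for the filtration generated by $(U_j,V_j)_{j\in J_n}$. The difference to be bounded is therefore $\sum_{n\geq1}\EE[d_ng(U)\,d_nh(V)]$. As $1/(2-\sigma)=\theta+(1-\theta)/2$, inequality (\ref{eq:hyper}) and interpolation of norms give
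$$|\EE[d_ng(U)\,d_nh(V)]|\leq\big(\|d_ng\|_1\|d_nh\|_1\big)^\theta\big(\|d_ng\|_2\|d_nh\|_2\big)^{1-\theta}\;.$$
Sum over $n$, and apply H\"older's inequality and then the Cauchy--Schwarz inequality.
\end{proof}

\section{Thresholds and persistent influences on $\{1,\ldots,r\}^\NN$}
\label{sec:threshold}

Throughout this section, $(\mu_t)$ satisfies (\ref{eq:speed}); no continuity in $t$ is assumed. The set $A\subset\{1,\ldots,r\}^\NN$ is Borel and increasing, $f$ is its indicator function, and
$$a=\nu_{t_1}(A)\;,\qquad b=1-\nu_{t_2}(A)\;,\qquad s=S(t_2-t_1)\;.$$
By stochastic domination, $\nu_t(A)$ is nondecreasing in $t$. In particular $a+b\leq1$ and $ab\leq1/4$. The expressions $x\log(1/x)$ and $x\log^6(e/x)$ are taken to be $0$ at $x=0$.

Let $\Pi_j$ be the set of those $x$ for which setting $x_j=r$ and setting $x_j=1$ give different values of $f$, and put $I(t)=\sum_j\nu_t(\Pi_j)$. Let $x$ have law $\nu_t$, and let $x^{(j)}$ be obtained from $x$ by resampling the coordinate $j$ independently. We measure the influence of $j$ by
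$$v_j(t)=\PP\big(x\in A,\ x^{(j)}\notin A\big)\;,$$
which is also the mean of the conditional variance of $f$ given the other coordinates. These two descriptions show that
\begin{equation}
\label{eq:compare}
v_j(t)\leq\nu_t(A_j)\;,\qquad v_j(t)\leq\tfrac14\nu_t(\Pi_j)\;.
\end{equation}
For $2\leq k\leq r$, put $c_k(t)=\mu_t(\{1,\ldots,k-1\})$, and let $Q_t(u)=1+\#\{k:u>c_k(t)\}$. Applied to every coordinate, $Q_t$ maps Lebesgue measure to $\nu_t$. Since $f$ takes only the values $0$ and $1$,
\begin{equation}
\label{eq:delta}
\|\Delta_j(f\circ Q_t)\|_1=2v_j(t)\leq\tfrac12\nu_t(\Pi_j)\;.
\end{equation}

We need Russo's inequality in the following form, which is essentially the one in \cite{Rossignol07}.

\begin{lemm}
\label{lem:russo}
For almost every $t\in[t_1,t_2]$, we have $\frac{d}{dt}\nu_t(A)\geq S\,I(t)$.
\end{lemm}

\begin{proof}
Let $t<t_2$ be a point of differentiability, and let $0<\eta\leq t_2-t$. By (\ref{eq:speed}), $\pi=\mu_t+S\eta(\delta_r-\delta_1)$ is a probability measure, and $\mu_{t+\eta}$ stochastically dominates both $\pi$ and $\mu_t$. Fix $n$, and give the law $\pi$ to the coordinates $j\leq n$ and the law $\mu_t$ to the others. Expanding in $\eta$, we get
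$$\nu_{t+\eta}(A)\geq\nu_t(A)+S\eta\sum_{j\leq n}\nu_t(\Pi_j)+O(\eta^2)\;.$$
Let $\eta$ tend to $0$, and then $n$ to infinity.
\end{proof}

We first treat the case where all the influences are small at a common time.

\begin{prop}
\label{prop:onetime}
For every $t\in[t_1,t_2]$, with $v=\sup_jv_j(t)$, we have $ab\leq(v\log\frac1v)^s$. In particular,
$$\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq
\Big(\inf_{t\in[t_1,t_2]}\max\Big\{\gamma_t,\gamma_t\log\frac1{\gamma_t}\Big\}\Big)^{s}\;.$$
\end{prop}

\begin{proof}
The second assertion follows from the first and (\ref{eq:compare}), since $\max\{x,x\log(1/x)\}$ is nondecreasing on $[0,1]$. For the first, rescale time so that $S=1$, and let $m=\nu_t(A)$. If $m\in\{0,1\}$, then $ab=0$. Otherwise $0<v\leq1/4$, because $m(1-m)\leq\sum_jv_j(t)$ by the Efron--Stein inequality. Put $\Gamma=v\log(1/v)$, so that $v\leq\Gamma<1$. For $0\leq\sigma\leq\sigma_1:=t_2-t$, define
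$$b_\sigma=1-\nu_{t+\sigma}(A)\;,\qquad y(\sigma)=\frac{m\,b_\sigma}{1-m}\;.$$

Let $0<\sigma<\sigma_1$ with $b_\sigma>0$. Apply Theorem \ref{theo:cov} with $J=\emptyset$, $g=f\circ Q_t$ and $h=f\circ Q_{t+\sigma}$. Since $U_j\leq V_j+\sigma$ and $c_k(t+\sigma)\leq c_k(t)-\sigma$, we have $g(U)\leq h(V)$. Their covariance is thus $mb_\sigma$. Raising the inequality of the theorem to the power $2-\sigma$ and using (\ref{eq:delta}), we get
$$(mb_\sigma)^{2-\sigma}\leq\big(vI(t+\sigma)\big)^\sigma\big(m(1-m)b_\sigma\big)^{1-\sigma}\;.$$
As $b_\sigma\leq1-m$, it follows that $y(\sigma)\leq(vI(t+\sigma)/b_\sigma)^\sigma$. By Lemma \ref{lem:russo}, at almost every $\sigma$ such that $y(\sigma)>\Gamma^\sigma$,
\begin{equation}
\label{eq:barrier}
(\log y)'(\sigma)\leq-\frac{I(t+\sigma)}{b_\sigma}\leq-\frac\Gamma v=\log v\leq\log\Gamma\;.
\end{equation}
Suppose that $y(\sigma_1)>\Gamma^{\sigma_1}$. Since $y(0)=m\leq1$, we can define $\sigma_0=\sup\{\sigma:y(\sigma)\leq\Gamma^\sigma\}$. The function $y$ is nonincreasing, so $y(\sigma_0)\leq\Gamma^{\sigma_0}$ and, by (\ref{eq:barrier}),
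$$\log y(\sigma_1)\leq\log y(\sigma_0)+\int_{\sigma_0}^{\sigma_1}(\log y)'\leq\sigma_1\log\Gamma\;.$$
This is a contradiction. Hence $mb/(1-m)\leq\Gamma^{t_2-t}$.

Now reverse time and the order of the alphabet, and replace $A$ by its complement. This preserves (\ref{eq:speed}) and $v$, and gives $(1-m)a/m\leq\Gamma^{t-t_1}$. Multiply the two inequalities.
\end{proof}

The next theorem finds a set of coordinates, of controlled size, whose influences remain substantial when each is measured at its own worst time.

\begin{theo}
\label{theo:persistent}
Suppose that $ab>0$, and put $\lambda=(ab)^{1/s}$ and $\ell=\log(e/\lambda)$. There is a finite set $J\subset\NN$ such that
$$|J|\leq70\,\ell^5\,\frac{ab}{\lambda}
\qquad\mbox{and}\qquad
\sum_{j\in J}\ \inf_{t\in[t_1,t_2]}v_j(t)\geq\frac{ab}{4\ell}\;.$$
\end{theo}

\begin{proof}
We may assume that $S=1$ and $[t_1,t_2]=[0,s]$. Put $K=\log\frac1{ab}\geq\log4$, so that $\ell=1+K/s$, and define
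$$\sigma=\frac K\ell\;,\qquad
\eps=\frac{s-\sigma}2=\frac{K}{2\ell(\ell-1)}\;,\qquad
M=\lfloor4\ell\rfloor+1\;,$$
$$\Sigma=\frac{(K+2)\sqrt{ab}}{2\eps}\;,\qquad
N=\Sigma^2(ab)^{-1/\sigma}\;.$$
Note that $0<\sigma<s\leq1$. Since $(ab)^{-1/\sigma}=e/\lambda$ and $(1+2/K)^2\leq6$,
$$MN\leq6e\,(4\ell+1)\,\ell^2(\ell-1)^2\,\frac{ab}\lambda\leq70\,\ell^5\,\frac{ab}\lambda\;.$$

Suppose that the theorem fails. Choose times $\tau_j\in[0,s]$ such that the sum over all $j$ of $v_j(\tau_j)-\inf_tv_j(t)$ is at most $(K-1)ab/(4\ell)$. Then
\begin{equation}
\label{eq:small}
w(J):=\sum_{j\in J}v_j(\tau_j)\leq\frac{\sigma ab}4\qquad\mbox{whenever }|J|\leq MN\;.
\end{equation}
We shall define a potential $\Psi(J)\in[0,K]$, and show that it can be lowered by $\sigma/4$ by adding at most $N$ coordinates to $J$, as long as $|J|\leq(M-1)N$. Starting from $J=\emptyset$ and doing this $M$ times gives a contradiction, since $M\sigma/4>K$.

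\medskip\noindent
{\it Step 1: a monotone trajectory.}
Let $(U_j,V_j)$ be given by Lemma \ref{lem:coupling} for this $\sigma$. Let the $T_j$ be i.i.d., uniform on $(\eps,s-\eps)$ and independent of $(U,V)$. Put $W_j(t)=U_j$ for $t<T_j$, and $W_j(t)=V_j+\sigma$ for $t\geq T_j$. With $\kappa(t)=\min\{\sigma,(t-\eps)_+\}$, define
$$X_j(t)=1+\#\{k:\ W_j(t)>c_k(t)+\kappa(t)\}\;.$$
The function $W_j$ is nondecreasing, and $c_k+\kappa$ is nonincreasing by (\ref{eq:speed}). So $X_j$ is nondecreasing. Moreover,
\begin{equation}
\label{eq:ends}
X_j(t)=Q_t(U_j)\ \mbox{ for }t\leq\eps\;,\qquad X_j(t)=Q_t(V_j)\ \mbox{ for }t\geq s-\eps\;.
\end{equation}
For $\eps\leq t\leq s-\eps$, the number $z=c_k(t)+\kappa(t)$ lies between its values at $s-\eps$ and at $\eps$, hence in $[\sigma,1]$. Therefore
$$\PP(W_j(t)\leq z)=\Big(1-\frac{\kappa(t)}\sigma\Big)z+\frac{\kappa(t)}\sigma(z-\sigma)=c_k(t)\;.$$
Thus $X(t)$ has law $\nu_t$ for every $t\in[0,s]$.

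\medskip\noindent
{\it Step 2: resampling each coordinate at its own time.}
Let $X'$ be an independent copy of $X$, built from $(U',V',T')$. For a finite set $J$, define
$$Z^J_j(t)=\begin{cases}X'_j(t)&\mbox{if }j\in J\mbox{ and }t\geq\tau_j\;,\\ X_j(t)&\mbox{otherwise.}\end{cases}$$
When several $\tau_j$ coincide, we perform the switches from $X_j$ to $X'_j$ one after another, in a fixed order. Just before the switch of $j$, the configuration has law $\nu_{\tau_j}$, and the switch resamples its coordinate $j$ independently. So this switch takes the configuration out of $A$ with probability $v_j(\tau_j)$. Let $n_J(t)$ count the switches, at times in $[0,t]$, which do so. All other moves are upwards. Hence $f(Z^J(t))+n_J(t)$ is nondecreasing in $t$, and is at least $f(X(0))$.

Let $\GG_J$ be generated by all the variables, primed or not, with index in $J$. Conditional expectations given $\GG_J$ are always computed by integrating out the other variables. Put
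\begin{align*}
H_J(t)&=\PP(Z^J(t)\in A\mid\GG_J)\;,& D_J(t)&=\EE[n_J(t)\mid\GG_J]\;,\\
\alpha_J&=\PP(X(0)\in A\mid\GG_J)\;,& \beta_J&=\PP(X'(s)\notin A\mid\GG_J)=1-H_J(s)\;.
\end{align*}
Then $D_J$ is a nondecreasing step function, and
\begin{equation}
\label{eq:almost}
H_J+D_J\mbox{ is nondecreasing}\;,\qquad H_J+D_J\geq\alpha_J\;,\qquad\EE D_J(s)=w(J)\;.
\end{equation}

\medskip\noindent
{\it Step 3: weights and the potential.}
Define weights with values in $[0,1]$ by
$$\phi_J(t)=\frac{\alpha_J}{\max\{\alpha_J,H_J(t)\}}\;,\qquad
\psi_J(t)=\frac{\beta_J}{\max\{\beta_J,1-H_J(t)\}}\;,$$
where $0/0=0$. Let $\QQ$ be $\PP$ conditioned on $\{X(0)\in A,\ X'(s)\notin A\}$. Since $X$ and $X'$ are independent, the density of $\QQ$ on $\GG_J$ is $\alpha_J\beta_J/(ab)$. In particular, the weights are positive $\QQ$-almost surely. Write $\langle\cdot\rangle$ for the uniform average over $(t,t')\in[0,\eps]\times[s-\eps,s]$, and set
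$$\Psi(J)=\Big\langle\EE_\QQ\log\frac1{\phi_J(t)\psi_J(t')}\Big\rangle\;.$$
We have $\phi_J\geq\alpha_J$ and $\psi_J\geq\beta_J$. As $x\log(1/x)$ is concave and $\EE[\alpha_J\beta_J]=ab$,
$$0\leq\Psi(J)\leq\frac1{ab}\,\EE\Big[\alpha_J\beta_J\log\frac1{\alpha_J\beta_J}\Big]\leq K\;.$$

\medskip\noindent
{\it Step 4: choosing the new coordinates.}
Fix $J$ with $|J|\leq(M-1)N$. For $j\notin J$, put $I_j^J(t)=\PP(Z^J(t)\in\Pi_j\mid\GG_J)$. Given $\GG_J$, the coordinates of $Z^J$ in $J$ change finitely many times. Between two changes, $H_J(t)$ is the $\nu_t$-measure of a fixed section of $A$, which is an increasing set. By Lemma \ref{lem:russo}, $H_J'\geq\sum_{j\notin J}I_j^J$ almost everywhere.

Let $\chi:[0,1]\to[0,1]$ be continuous, and let $\Phi$ be a primitive of $\chi$. Then $\Phi$ is nondecreasing and $1$-Lipschitz. By (\ref{eq:almost}), the function $\Phi(H_J)+D_J$ is nondecreasing and at least $\Phi(\alpha_J)$. Its derivative is $\chi(H_J)H_J'$ almost everywhere, and so
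$$\int_0^s\chi(H_J(t))\sum_{j\notin J}I_j^J(t)\,dt\leq\Phi(1-\beta_J)-\Phi(\alpha_J)+D_J(s)\;.$$
This holds for each realization, so $\chi$ may depend on it. Taking $\chi(x)=\alpha_J/\max\{\alpha_J,x\}$, and then $\chi(x)=\beta_J/\max\{\beta_J,1-x\}$, we obtain
\begin{align*}
\int_0^s\phi_J(t)\sum_{j\notin J}I_j^J(t)\,dt&\leq\alpha_J\log\frac1{\alpha_J}+D_J(s)\;,\\
\int_0^s\psi_J(t)\sum_{j\notin J}I_j^J(t)\,dt&\leq\beta_J\log\frac1{\beta_J}+D_J(s)\;.
\end{align*}
For $j\notin J$, define
$$a_j(t)=\EE[\phi_J(t)I_j^J(t)]\;,\qquad b_j(t')=\EE[\psi_J(t')I_j^J(t')]\;,$$
and let $\bar a_j=\langle a_j(t)\rangle$ and $\bar b_j=\langle b_j(t')\rangle$. By (\ref{eq:small}), $w(J)\leq\min\{a,b\}$. Taking expectations and using concavity, we find
$$\sum_{j\notin J}\bar a_j\leq\frac a\eps\log\frac ea\;,\qquad
\sum_{j\notin J}\bar b_j\leq\frac b\eps\log\frac eb\;.$$
The two logarithms add up to $K+2$. The Cauchy--Schwarz and arithmetic-geometric inequalities therefore give $\sum_{j\notin J}(\bar a_j\bar b_j)^{1/2}\leq\Sigma$. Let
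$$L=J\cup\big\{j\notin J:\ (\bar a_j\bar b_j)^{1/2}>\Sigma/N\big\}\;.$$
Then $|L|\leq|J|+N\leq MN$, and
\begin{equation}
\label{eq:rest}
\sum_{j\notin L}\bar a_j\bar b_j\leq\frac{\Sigma^2}N=(ab)^{1/\sigma}\;.
\end{equation}

\medskip\noindent
{\it Step 5: the potential drops.}
Fix $t\leq\eps$ and $t'\geq s-\eps$. We combine the weights of $J$ with the process of $L$, and put
$$g=\phi_J(t)\,f(Z^L(t))\;,\qquad h=\psi_J(t')\,\big(1-f(Z^L(t'))\big)\;.$$
By (\ref{eq:ends}), $g$ is a function of $(U_j)_{j\in\NN}$ and $(U'_j)_{j\in L}$, while $h$ is a function of $(V_j)_{j\in\NN}$ and $(V'_j)_{j\in L}$. We apply Theorem \ref{theo:cov} to this countable family of pairs, the finite set being made of the primed and unprimed pairs with index in $L$. Integrating out the other variables turns $g$ into $\phi_J(t)H_L(t)$, and $h$ into $\psi_J(t')(1-H_L(t'))$.

Given $\GG_J$, the configurations $Z^L(t)$ and $Z^J(t)$ have the same law. Hence
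$$\Var g\leq\EE g=\EE[\phi_J(t)H_J(t)]\leq\EE\alpha_J=a\;,$$
and (\ref{eq:delta}), applied to the sections of $A$, gives $\|\Delta_jg\|_1\leq a_j(t)/2$ for $j\notin L$. In the same way, $\Var h\leq b$ and $\|\Delta_jh\|_1\leq b_j(t')/2$. Finally, by Step 2,
$$\EE[gh]\leq\PP\big(Z^L(t)\in A,\ Z^L(t')\notin A\big)\leq\EE[D_L(t')-D_L(t)]\;.$$
Theorem \ref{theo:cov} thus yields
\begin{equation}
\label{eq:middle}
\EE\big[\phi_J(t)\psi_J(t')H_L(t)(1-H_L(t'))\big]\leq\EE[D_L(t')-D_L(t)]+\delta(t,t')\;,
\end{equation}
where, with $\theta=\sigma/(2-\sigma)$,
$$\delta(t,t')=\Big(\frac14\sum_{j\notin L}a_j(t)b_j(t')\Big)^\theta(ab)^{\frac{1-\theta}2}\;.$$
Note that $\theta/\sigma+(1-\theta)/2=1$. By Jensen's inequality and (\ref{eq:rest}),
\begin{equation}
\label{eq:average}
\langle\delta\rangle\leq4^{-\theta}ab\leq2^{-\sigma}ab\leq\Big(1-\frac\sigma2\Big)ab\;.
\end{equation}

Next, (\ref{eq:almost}) gives $\alpha_L\leq H_L(t)+D_L(t)$ and $\beta_L\leq1-H_L(t')+D_L(s)-D_L(t')$. Since $\alpha_L$, $\beta_L$ and $H_L$ lie in $[0,1]$, the product
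$$Y=\max\{\alpha_L,H_L(t)\}\,\max\{\beta_L,1-H_L(t')\}$$
satisfies
$$Y\leq H_L(t)(1-H_L(t'))+D_L(t)+D_L(s)-D_L(t')\;.$$
Using the density of $\QQ$ on $\GG_L$, and then (\ref{eq:middle}), we obtain
$$\EE_\QQ\Big[\frac{\phi_J(t)\psi_J(t')}{\phi_L(t)\psi_L(t')}\Big]
\leq\frac{\EE[\phi_J(t)\psi_J(t')Y]}{ab}
\leq\frac{w(L)+\delta(t,t')}{ab}\;.$$
Average over $(t,t')$. Jensen's inequality, (\ref{eq:small}) and (\ref{eq:average}) give
$$\Psi(L)-\Psi(J)\leq\log\frac{w(L)+\langle\delta\rangle}{ab}\leq\log\Big(1-\frac\sigma4\Big)\leq-\frac\sigma4\;.$$
This is the decrease announced after (\ref{eq:small}), and the proof is complete.
\end{proof}

Our main result follows by averaging over $J$.

\begin{coro}
\label{coro:main}
Let $(\mu_t)$ satisfy (\ref{eq:speed}), and let $A$ be an increasing Borel subset of $\{1,\ldots,r\}^\NN$. If
$$\lambda:=\big[\nu_{t_1}(A)(1-\nu_{t_2}(A))\big]^{\frac1{S(t_2-t_1)}}$$
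is positive, then there is a coordinate $j$ such that
$$\nu_t(A_j)\geq v_j(t)\geq\frac{\lambda}{280\log^6(e/\lambda)}\qquad\mbox{for every }t\in[t_1,t_2]\;.$$
In all cases, with $\omega=\sup_j\inf_{t\in[t_1,t_2]}\nu_t(A_j)$,
$$\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\Big(280\,\omega\log^6\frac e\omega\Big)^{S(t_2-t_1)}\;.$$
The same inequality holds with $\omega=\sup_j\inf_{t\in[t_1,t_2]}v_j(t)$.
\end{coro}

\begin{proof}
For the first assertion, take a coordinate which maximizes $\inf_tv_j(t)$ in the set $J$ of Theorem \ref{theo:persistent}, and use (\ref{eq:compare}). It remains to show that $\lambda\leq280\,\omega\log^6(e/\omega)$, for either definition of $\omega\in[0,1]$. This is clear if $\lambda\leq\omega$. If $\lambda>\omega$, the first assertion gives $\omega>0$ and
\[\lambda\leq280\,\omega\log^6(e/\lambda)\leq280\,\omega\log^6(e/\omega)\;.\qedhere\]
\end{proof}

In the remarks below, $r=2$, the alphabet is written $\{0,1\}$, and $\mu_t(\{1\})=t$, so that $S=1$.

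\begin{rem}
If $\nu_t(A)$ goes from $\eps$ to $1-\eps$ over an interval of length $s$, where $0<\eps<1/2$, then $\lambda=\eps^{2/s}$. So the set in the theorem of \cite{KalaiLifshitz} can be taken to be a singleton. Its element has influence at least $\eps^{2/s}$, up to the factor $280\log^6(e\,\eps^{-2/s})$, on the whole interval.
\end{rem}

\begin{rem}
\label{rem:optimal}
For $A=\{x_0=1\}$, we have $ab=t_1(1-t_2)$ and $\sup_j\inf_t\nu_t(A_j)=\inf_t\gamma_t=t_1$. Given $c>1$, fix $t_2\in(1/c,1)$ and let $t_1$ tend to $0$. For every constant $C$,
$$\big(Ct_1\log^C(e/t_1)\big)^{c(t_2-t_1)}=t_1^{ct_2+o(1)}=o(ab)\;.$$
So the exponent cannot be multiplied by $c$ in Proposition \ref{prop:onetime} or in Corollary \ref{coro:main}, even with a larger constant and a higher power of the logarithm. This concerns a constant valid for all intervals. We do not claim that it is the best one for short intervals, nor that $280$ and $6$ are optimal.
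\end{rem}

\begin{rem}
\label{rem:example}
The order of the supremum and the infimum matters. Let $E$ be an increasing event which does not depend on $x_0,x_1$, and whose pivotal probabilities at $t=1/2$ are at most $\eta$. Let $B=\{\liminf_n\frac1n\sum_{i<n}x_i\geq\frac12\}$ and
$$A=\big(E\cap\{x_0=1\}\big)\cup\big(B\cap(E\cup\{x_1=1\})\big)\;.$$
Up to a $\nu_t$-null set, $A$ equals $E\cap\{x_0=1\}$ for $t<1/2$, and $E\cup\{x_1=1\}$ for $t\geq1/2$. Hence $\gamma_t\geq t\min\{\nu_t(E),1-\nu_t(E)\}$ for all $t\in(0,1)$, however small $\eta$ is. On the other hand, $\nu_t(A_1)=0$ for $t<1/2$ and $\nu_t(A_0)=0$ for $t\geq1/2$. So $\omega\leq\eta$ whenever $t_1<1/2\leq t_2$.
\end{rem}

\begin{thebibliography}{}

\bibitem[Ahlswede and G\'acs(1976)]{AhlswedeGacs}
Ahlswede, R. and G\'acs, P. (1976).
\newblock Spreading of sets in product spaces and hypercontraction of the Markov operator.
\newblock {\em Ann. Probab.}, 4:925--939.

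\bibitem[Benjamini et~al.(1999)]{BKS}
Benjamini, I., Kalai, G., and Schramm, O. (1999).
\newblock Noise sensitivity of Boolean functions and applications to percolation.
\newblock {\em Publ. Math. IH\'ES}, 90:5--43.

\bibitem[Bourgain et~al.(1992)]{BKKKL}
Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., and Linial, N. (1992).
\newblock The influence of variables in product spaces.
\newblock {\em Israel J. Math.}, 77:55--64.

\bibitem[Falik and Samorodnitsky(2007)]{FalikSamorodnitsky}
Falik, D. and Samorodnitsky, A. (2007).
\newblock Edge-isoperimetric inequalities and influences.
\newblock {\em Combin. Probab. Comput.}, 16:693--712.

\bibitem[Friedgut and Kalai(1996)]{FriedgutKalai}
Friedgut, E. and Kalai, G. (1996).
\newblock Every monotone graph property has a sharp threshold.
\newblock {\em Proc. Amer. Math. Soc.}, 124:2993--3002.

\bibitem[Kalai and Lifshitz(2025)]{KalaiLifshitz}
Kalai, G. and Lifshitz, N. (2025).
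\newblock On Shapley values and threshold intervals.
\newblock arXiv:2502.05990.

\bibitem[Keevash et~al.(2024)]{KLLM}
Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024).
\newblock Hypercontractivity for global functions and sharp thresholds.
\newblock {\em J. Amer. Math. Soc.}, 37:245--279.

\bibitem[Keller and Kindler(2013)]{KellerKindler}
Keller, N. and Kindler, G. (2013).
\newblock Quantitative relation between noise sensitivity and influences.
\newblock {\em Combinatorica}, 33:45--71.

\bibitem[Lifshitz(2020)]{Lifshitz}
Lifshitz, N. (2020).
\newblock Hypergraph removal lemmas via robust sharp threshold theorems.
\newblock {\em Discrete Analysis}; arXiv:1804.00328.

\bibitem[Margulis(1974)]{Margulis}
Margulis, G. (1974).
\newblock Probabilistic characteristics of graphs with large connectivity.
\newblock {\em Problemy Peredachi Informatsii}, 10(2):101--108.

\bibitem[Rossignol(2006)]{Rossignol06}
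Rossignol, R. (2006).
\newblock Threshold for monotone symmetric properties through a logarithmic Sobolev inequality.
\newblock {\em Ann. Probab.}, 34:1707--1725.

\bibitem[Rossignol(2007)]{Rossignol07}
Rossignol, R. (2007).
\newblock Threshold phenomena on product spaces: BKKKL revisited (once more).
\newblock arXiv:0709.4178.

\bibitem[Russo(1982)]{Russo}
Russo, L. (1982).
\newblock An approximate zero-one law.
\newblock {\em Z. Wahrscheinlichkeitstheor. Verw. Geb.}, 61:129--139.

\bibitem[Talagrand(1994)]{Talagrand}
Talagrand, M. (1994).
\newblock On Russo's approximate zero-one law.
\newblock {\em Ann. Probab.}, 22:1576--1587.

\end{thebibliography}

\end{document}
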